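# Discovering causal structure under discrete unmeasured confounding: a Darmois–Skitovich theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-Gaussian noise identifies causal directions in linear models, provided the noise terms are independent. We ask what remains of this principle when they are independent only within the classes of an unobserved discrete confounder. The number of classes is finite but unknown, and the noise densities in each class are arbitrary. We prove that two such models of the same data can differ only by a rescaled orthogonal transformation, and that this transformation can mix only noise terms whose densities are finite sums of theta series. The class of transformations is sharp, and the linear span of the exceptional densities is determined exactly. Outside these exceptions, the causal graph and all causal effects are identifiable, even with two variables. For analytic densities, the conclusion extends to piecewise affine mechanisms.

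## 1 Introduction

The Darmois–Skitovich theorem [2, 3] states that a linear map cannot mix independent non-Gaussian variables and leave them independent. It is the basis of independent component analysis (ICA) [4] and of causal discovery in linear non-Gaussian acyclic models (LiNGAM) [5]. Data pooled over unrecorded batches, sites or subpopulations violate its hypothesis, because the hidden label confounds all variables at once.

Burauel, Eberhardt and Besserve [1] observed that such a confounder leaves enough structure for identification: the noise terms are still independent within each class, and a wrong causal effect destroys this property. Their argument takes the causal order as given and the classes to be Gaussian.

In this paper, we use their observation on a different question: *does non-Gaussianity identify an unknown causal structure under a discrete confounder?* To our knowledge this has been open even for two variables and two classes. Non-Gaussianity turns out to be insufficient (Example 3.3), and we find the condition that replaces it (Theorem 3.4). The proof never recovers the classes, which in general cannot be recovered.

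**Notations.** Random vectors are uppercase, and a tilde marks a competing model. A function $f$ has *Gaussian decay* if $|f(x)|\le Ce^{-\varepsilon|x|^2}$ for all real $x$ and some $C,\varepsilon>0$. An *exponential polynomial* is a finite sum of polynomials times exponentials of linear forms, with complex coefficients. A *slice* of a function is obtained by fixing all arguments but one. CDPA means continuous and piecewise affine with finitely many pieces.

## 2 Background

**Linear non-Gaussian models.** Let $X=BX+Z$, where $B$ is the weight matrix of a directed acyclic graph. A second model $X=\tilde BX+\tilde Z$ has noise
$$\tilde Z=AZ,\qquad A=(I-\tilde B)(I-B)^{-1}.\tag{2.1}$$
Suppose both noise vectors have independent coordinates. By the Darmois–Skitovich theorem, $Z_j$ is Gaussian whenever column $j$ of $A$ has two nonzero entries. This gives $\tilde B=B$ when at most one noise term is Gaussian [5].

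**Discrete confounding.** Kivva et al. [6] show that a latent Gaussian mixture observed through an injective CDPA map is identifiable up to an affine transformation. In [1], the known causal order makes this transformation block triangular. Matching the Gaussian components of the two models and comparing their cross-covariances then makes it block diagonal. We have neither a known order nor components that can be matched, so we work with within-class independence directly.

## 3 Theoretical framework

### 3.1 General setting

**Assumption 3.1.** The vector $Z\in\mathbb R^d$ has a Lebesgue density, and its law is a finite mixture of product measures. That is, $Z_1,\dots,Z_d$ are independent given a hidden variable $H$ with finitely many values.

We call such a $Z$ a *latent class vector*. The confounder may change the location, scale and shape of every coordinate. Competing models may use different confounders with different numbers of classes.

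**Definition 3.2.** A *theta series* on $\mathbb C^k$ is a function
$$\vartheta(z)=\sum_{n\in\mathbb Z^g}P(z,n)\,e^{Q(z,n)},\qquad g\ge0,\tag{3.1}$$
where $P$ is an exponential polynomial and $Q$ is a complex quadratic form with $\operatorname{Re}Q(0,n)<0$ for all real $n\neq0$. A real random variable is of *theta type* if its density is a finite sum of theta series that have Gaussian decay.

Finite Gaussian mixtures are of theta type, with $g=0$. Every theta series is entire and bounded by $Ce^{C|z|^2}$. Hence uniform, Laplace, gamma, logistic and Student laws are not of theta type. Nor is the density proportional to $e^{-x^4}$, any law with bounded support, or any law with tails heavier than Gaussian. The theta-type laws form a countable union of finite-parameter families.

**Example 3.3.** Let $Z_j=N_j+\epsilon_j$ for $j=1,2$, with all four terms independent, $\epsilon_j\sim\mathcal N(0,\sigma^2)$, and $P(N_j=n)\propto e^{-cn^2}$ on $\mathbb Z$. Then
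$$X_1=Z_1,\qquad X_2=X_1+Z_2$$
is an unconfounded model with non-Gaussian noise. The same variables satisfy
$$X_2=Z_1+Z_2,\qquad X_1=\tfrac12X_2+\tfrac12(Z_1-Z_2).$$
The pair $(N_1+N_2,N_1-N_2)$ takes the value $(a,b)$ with probability proportional to $e^{-ca^2/2}e^{-cb^2/2}$, subject only to $a\equiv b \pmod 2$. So $Z_1+Z_2$ and $Z_1-Z_2$ are independent given this parity. One binary confounder reverses the arrow.

### 3.2 Identifiability

**Theorem 3.4.** Let $A$ be an invertible $d\times d$ matrix such that $Z$ and $AZ$ are both latent class vectors. Then:

1. $A=D_1OD_2$, with $O$ orthogonal and $D_1,D_2$ positive diagonal.
2. If column $j$ of $A$ has at least two nonzero entries, then $Z_j$ is of theta type.

In particular, if at most one $Z_j$ is of theta type, then $A$ is a scaled permutation matrix.

*Sketch of the proof (Appendix A has the complete version).*

**(1)** A shear cannot preserve within-class independence. This is a distribution-free form of the covariance argument in [1], and it splits $A$ into irreducible diagonal blocks.

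**(2)** Within a block, one large coordinate of $Z$ forces at least two large coordinates of $AZ$, and conversely. Iterating gives Gaussian decay of the tails and of the characteristic function. Unless the block is rescaled orthogonal, the decay is faster than the uncertainty principle allows.

**(3)** Projecting on a suitable plane gives an entire density that is a finite sum of products in two coordinate systems. The next theorem describes its factors. ∎

**Theorem 3.5.** Let $\ell_1,\dots,\ell_4$ be pairwise non-proportional linear forms on $\mathbb C^2$. Suppose that
$$F=\sum_{h=1}^{r}f_h(\ell_1)\,g_h(\ell_2)=\sum_{k=1}^{r'}\alpha_k(\ell_3)\,\beta_k(\ell_4),\tag{3.2}$$
where each of $(f_h),(g_h),(\alpha_k),(\beta_k)$ is a nonempty, linearly independent family of entire functions. Then the span of each family has a basis of theta series.

See Appendix B for the proof.

Every matrix in part 1 of Theorem 3.4 occurs, already for Gaussian $Z$ without confounding. Part 2 has the following converse.

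**Proposition 3.6.** Let $f$ be a real-valued finite sum of theta series with Gaussian decay, and let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. There is a $\sigma$ such that, for all small $\varepsilon>0$, some latent class vector $(Z_1,Z_2)$ has these properties: the density of $Z_1$ is proportional to $\phi_\sigma+\varepsilon f$, and $(Z_1+Z_2,Z_1-Z_2)$ is a latent class vector.

See Appendix A for the proof. Thus the densities of the coordinates that can be mixed span exactly the space of such functions $f$.

## 4 Application to causal discovery

Proofs for this section are in Appendix A.

### 4.1 Linear models

**Corollary 4.1.** Let $X=BX+Z$ and $X=\tilde BX+\tilde Z$ be acyclic models with latent class noise.

1. There are two unconfounded Gaussian models, with coefficients $B$ and $\tilde B$, that have the same nondegenerate law.
2. If the two graphs have a common causal order, then $\tilde B=B$.
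3. If at most one $Z_j$ is of theta type, then $\tilde B=B$.

By part 1, a discrete confounder creates no ambiguity about coefficients beyond those that Gaussian noise can already create.

**Estimation.** Let $\mathcal P_K$ be the set of mixtures of at most $K$ product measures. Given $n$ independent observations, let $\Delta_n(B')$ be the bounded-Lipschitz distance from the empirical law of $(I-B')X$ to $\mathcal P_K$.

**Proposition 4.2.** Suppose that at most one $Z_j$ is of theta type, that $H$ has at most $K$ values, and that $B$ lies in a given compact set of acyclic matrices. If $\hat B_n$ minimizes $\Delta_n$ over this set to within $1/n$, then $\hat B_n\to B$ almost surely.

### 4.2 Piecewise affine models

**Corollary 4.3.** Let $Z,\tilde Z\in\mathbb R^d$ be latent class vectors with real-analytic densities, with at most one $Z_j$ of theta type.

1. If $\Psi,\tilde\Psi:\mathbb R^d\to\mathbb R^m$ are injective CDPA maps and $\Psi(Z)$ has the law of $\tilde\Psi(\tilde Z)$, then $\tilde\Psi^{-1}\circ\Psi$ is a scaled permutation plus a translation.
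2. Consider acyclic models $X_j:=f_j(X_{\mathrm{pa}(j)},Z_j)$ and $X_j:=\tilde f_j(X_{\widetilde{\mathrm{pa}}(j)},\tilde Z_j)$. Assume each mechanism is CDPA, is bijective in its noise argument, and depends on each of its parents. If the models have the same observational law, they have the same graph and the same interventional distributions.

## 5 Discussion

The closest results are [1] and [6], both for Gaussian classes. Kivva et al. obtain identifiability up to permutation and scaling when the covariances are diagonal and two classes have distinct variance ratios across coordinates. Theorem 3.4 allows arbitrary class densities and requires no variability between classes.

Mazaheri et al. [8] recover a Markov equivalence class under latent class confounding without functional assumptions. They need the number of variables to be large relative to the graph degree and the number of classes. Saha et al. [9] identify effects by learning the mixture itself. In our model classes, two variables suffice for any finite number of classes, and all edges are oriented.

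Other work relaxes independence in different ways. Hoyer et al. [7] allow independent confounders that enter linearly. Mesters et al. [10] use mean independence, which a confounder that shifts means generally violates. Changes in the noise distribution identify sources when the regimes are observed [11, 12] or temporally dependent [13]. Mixtures of LiNGAM and ICA models have been fitted in [14, 15], but we know of no earlier counterpart of Theorem 3.4 for them.

Equation (3.2) includes the Rochberg–Rubel equation $f(x+y)g(x-y)=\sum_{k\le r}\alpha_k(x)\beta_k(y)$ [16], whose solutions have been listed for small $r$ [16–18]. Theorem 3.5 and identity (A.3) show that the entire functions $f$ occurring in a nonzero solution, for some $r$, are exactly the nonzero theta series. The symmetric case $f=g$ belongs to Barsotti's theory of theta types [19, 20]. We follow that theory in passing from addition laws to algebraic groups and divisors. The additional work here handles sums on both sides and arbitrary linear forms. The tail recursion in Appendix A adapts an argument of Fernique [21].

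**Limitations.** The number of classes must be finite. Every continuous density is a countable mixture of uniform laws on boxes, so a countable confounder identifies nothing.

The coefficients must also be shared by the classes. For example, two independent standard exponential variables form a mixture of a model $X_1\to X_2$ and a model $X_2\to X_1$, according to which variable is smaller.

Theta type is necessary for a coordinate to be mixed, but we do not decide every individual theta-type model. Many Gaussian mixtures are identifiable by [6]. Finally, we give no convergence rate or efficient algorithm, and we report no experiments.

## 6 Conclusion

Independence within hidden classes, used in [1] to deconfound an effect of known direction, also identifies the direction. With a discrete confounder, the Darmois–Skitovich theorem holds with sums of theta series in place of Gaussians. Stability bounds and class-specific coefficients are natural next questions.

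# Appendices

## A Proof of main text results

We use one fact from linear algebra repeatedly. Suppose a function is a finite sum of products of univariate functions, and let $S_j$ be the span of its slices in direction $j$. Then each $S_j$ is finite-dimensional, and the function lies in $S_1\otimes\dots\otimes S_d$.

### A.1 Two lemmas

**Lemma A.1.** Let $V$ have a density and let $C$ be a matrix. Suppose that each of $(V,W)$ and $(V,W+CV)$ is a finite mixture of laws with two independent blocks. Then $C=0$.

*Proof.* Otherwise choose $a$ such that the linear form $\ell(v)=a^\top Cv$ is nonzero. Let $E,\tilde E\subset L^1$ be the complex spans of the class densities of $V$ in the two mixtures, with bases $(b_m)$ and $(\tilde b_m)$.

Let $e_t$ be the density of the complex measure $S\mapsto\mathbb E[1_{V\in S}\,e^{ita^\top W}]$. Then $e_t\in E$ and $e^{it\ell}e_t\in\tilde E$, and $e_t\ne0$ for small $t$. So the family consisting of all $e^{it\ell}b_m$ and all $\tilde b_m$ is linearly dependent for small real $t$.

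Dependence is equivalent to the vanishing of all determinants obtained by integrating the family against bounded, compactly supported functions. These determinants are entire in $t$. Hence for every real $t$ there is $u_t\in E$ of norm one with $e^{it\ell}u_t\in\tilde E$.

By finite dimensionality, along some sequence $t\to\infty$ we have $u_t\to u$ and $e^{it\ell}u_t\to\tilde u$ in $L^1$, with $\|\tilde u\|_1=1$. But $e^{it\ell}u\to0$ weakly by the Riemann–Lebesgue lemma, a contradiction. ∎

**Lemma A.2.** Let $w$ be an irreducible nonnegative matrix with at least two nonzero entries in each row. Let $\gamma\ge2$, and assume $(w_{ab}^\gamma)$ has spectral radius at least one. Let $m_a:\mathbb R\to[0,1]$ be nonincreasing, tend to zero, and satisfy
$$m_a(r)\le C\prod_{b:\,w_{ab}>0}m_b(w_{ab}r-c),\qquad r\ge0,\tag{A.1}$$
with $C\ge1$ and $c\ge0$. Then $m_a(r)\le e^{-\varepsilon r^\gamma}$ for some $\varepsilon>0$ and all large $r$.

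*Proof.* Decreasing $w$ preserves (A.1), so we may take the spectral radius to be one. Let $v$ be a positive right eigenvector of $(w_{ab}^\gamma)$. Replacing $m_a(r)$ by $m_a(v_a^{-1/\gamma}r)$ and enlarging $c$, we may assume $\sum_bw_{ab}^\gamma=1$ for all $a$. Then every $w_{ab}<1$, and $s_a:=\sum_bw_{ab}^{\gamma-1}>1$.

Put $T_a=-\log(Cm_a)$. The product in (A.1) has at least two factors, so
$$T_a(r)\ge\sum_{b:\,w_{ab}>0}T_b(w_{ab}r-c).$$
For $h(r)=r^\gamma+\kappa r^{\gamma-1}$ we have
$$\sum_{b:\,w_{ab}>0}h(w_{ab}r-c)-h(r)=\big(\kappa(s_a-1)-\gamma cs_a\big)r^{\gamma-1}+O(r^{\gamma-2}).\tag{A.2}$$
Fix $\kappa>0$ so that all the leading coefficients are positive, and $r_0>0$ so that all $T_a(r_0)\ge1$. Choose $r_1>r_0$ such that, for $r\ge r_1$, (A.2) is nonnegative and all its arguments $w_{ab}r-c$ exceed $r_0$.

With $\varepsilon=1/h(r_1)$, we have $T_a\ge\varepsilon h$ on $[r_0,r_1]$. If this holds on $[r_0,R]$ with $R\ge r_1$, the two displays extend it to $[r_0,R/\max w_{ab}]$. It therefore holds on $[r_0,\infty)$. ∎

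### A.2 Proof of Theorem 3.4

Write $\tilde Z=AZ$.

**Step 1:** *Reduction to irreducible blocks.* Suppose $A$ maps a nonzero proper coordinate subspace $\mathbb R^S$ onto a coordinate subspace. After permuting coordinates,
$$\tilde Z=(A_{11}Z_{S^c},\ A_{21}Z_{S^c}+A_{22}Z_S),$$
with $A_{11}$ and $A_{22}$ invertible. Lemma A.1 with $C=A_{22}^{-1}A_{21}$ gives $A_{21}=0$.

Subvectors of latent class vectors are latent class vectors, and the case $d=1$ is trivial. By induction we may assume that $d\ge2$ and that no such $S$ exists. Put
$$M=\begin{pmatrix}0&A^{-1}\\A&0\end{pmatrix},\qquad M^2=I.$$
Then $M$ is irreducible, since a nonzero proper invariant coordinate subspace would give such an $S$. Each column and each row of $M$ has at least two nonzero entries, since otherwise there is such an $S$ of size $1$ or $d-1$.

**Step 2:** *Recursions for tails and characteristic functions.* Choose $c_0$ such that $\max_k|Z_k|\le c_0$ has probability at least $1/2$ in every class. Within-class independence, used first for $Z$ and then for $\tilde Z$, gives
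$$\begin{aligned}\tfrac12P(|Z_j|\ge r)&\le P\big(|Z_j|\ge r,\ |Z_k|\le c_0\text{ for all }k\ne j\big)\\&\le P\big(|\tilde Z_i|\ge|A_{ij}|r-c\text{ for all }i\big)\\&\le\tilde\pi^{-d}\prod_iP\big(|\tilde Z_i|\ge|A_{ij}|r-c\big),\end{aligned}$$
where $\tilde\pi>0$ is the smallest class probability of $\tilde Z$. The same holds with the two vectors exchanged. So the tails of the $2d$ coordinates of $(Z,\tilde Z)$ satisfy (A.1) with $w_{ab}=|M_{ba}|$.

The characteristic functions $\varphi,\tilde\varphi$ of $Z,\tilde Z$ are finite sums of products. For each of their $2d$ slice spaces, choose a basis consisting of slices. Let $m_a(r)$ be the supremum of the moduli of the $a$-th basis on $\{|s|\ge r\}$. It tends to zero by the Riemann–Lebesgue lemma.

A basis slice of $\varphi$ in direction $j$ has the form $s\mapsto\tilde\varphi(A^{-\top}(se_j+t_0))$. Expanding $\tilde\varphi$ in products of its own basis slices, and arguing symmetrically, gives (A.1) with $w_{ab}=|M_{ab}|$.

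**Step 3:** *Orthogonality.* Let $\rho$ be the spectral radius of $(M_{ab}^2)$, with positive right eigenvector $v$. Put $R_{ab}=M_{ab}\sqrt{v_b/v_a}$. Then $R^2=I$, and every row of $R$ has squared norm $\rho$. By Cauchy–Schwarz,
$$2d=\sum_{a,b}R_{ab}R_{ba}\le\sum_{a,b}R_{ab}^2=2d\rho,$$
with equality only if $R$ is symmetric.

Thus $\rho\ge1$, and Lemma A.2 applies to both recursions with $\gamma=2$. So $Z$ has sub-Gaussian tails and $\varphi$ has Gaussian decay. By Fourier inversion, every surjective linear image $V\in\mathbb R^k$ of $Z$ has a density $p$ that is Lipschitz and extends to an entire function. Integrating over a half-ball of radius proportional to $p(x)$ gives
$$p(x)^{k+1}\le C\,P(|V|\ge|x|),$$
so $p$ has Gaussian decay.

Suppose $\rho>1$. By continuity of the spectral radius, Lemma A.2 also applies with some $\gamma>2$. The density $p$ of $Z_1$ is then $O(e^{-ax^2})$ for every $a$, while its characteristic function is $O(e^{-bt^2})$ for some $b>0$. Hardy's theorem [22] states that these two bounds with $ab>1/4$ force $p=0$.

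Hence $\rho=1$, and $R$ is a symmetric involution, so it is orthogonal. Its lower left block is therefore orthogonal. That block is $A$ multiplied on both sides by positive diagonal matrices, which proves part 1.

**Step 4:** *Reduction to the plane.* Rescaling coordinates preserves theta type, so assume $A$ is orthogonal. Given $j$, choose a row $o_i$ of $A$ with $0<|A_{ij}|<1$. Complete $e_j$ and $o_i$ to orthonormal bases $(e_j,a)$ and $(o_i,b)$ of the plane they span. The four vectors are pairwise non-proportional.

Since $a_j=0$, the pair $(Z_j,a^\top Z)$ is a latent class vector. Since $b^\top Z=(Ab)^\top\tilde Z$ and $(Ab)_i=0$, so is $(\tilde Z_i,b^\top Z)$.

Let $F$ be the density of the projection of $Z$ on the plane. By Step 3, it is entire with Gaussian decay. In either basis, all sufficiently large determinants $\det[F(x_k,y_l)]$ vanish for almost all real arguments, and hence for all complex arguments. So $F$ satisfies (3.2), with factors that are linear combinations of slices and therefore have Gaussian decay.

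The density of $Z_j$ is $\int F(\cdot,y)\,dy$, which lies in the span of the $f_h$. Theorem 3.5 gives part 2.

Finally, if $d-1$ columns of an orthogonal matrix are signed coordinate vectors, so is the last. This gives the final assertion. ∎

### A.3 Proof of Proposition 3.6

For a theta series (3.1), the parallelogram law gives
$$\vartheta(x)\vartheta(y)=\sum_{n,m}P(x,n)P(y,m)\,e^{\frac12Q(x+y,\,n+m)}\,e^{\frac12Q(x-y,\,n-m)}.\tag{A.3}$$
The exponential polynomial $P(x,n)P(y,m)$ is a finite sum of products of one in $(x+y,n+m)$ and one in $(x-y,n-m)$. Split the sum according to the common residue of $n+m$ and $n-m$ modulo 2. This shows that (A.3) is a finite sum of products in the coordinates $(x\pm y)/\sqrt2$.

Write $f=\sum_k\vartheta_k$ with $\vartheta_k\ne0$. Choose real $t_k$ with $c_k=\int\vartheta_k(y)e^{it_ky}dy\ne0$, and put
$$F_0(x,y)=\operatorname{Re}\sum_kc_k^{-1}\vartheta_k(x)\vartheta_k(y)e^{it_ky}.$$
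Then $F_0$ has Gaussian decay and $\int F_0\,dy=f$. In both coordinate systems, $F_0$ is a finite sum of products of real factors that are combinations of slices. For large $\sigma$, all these factors are bounded by a multiple of $\phi_\sigma$.

The function $\phi_\sigma(x)\phi_\sigma(y)$ is rotation invariant. Divide it equally among the terms of $\varepsilon F_0$, and apply
$$1+st=\tfrac12(1+s)(1+t)+\tfrac12(1-s)(1-t),\qquad|s|,|t|\le1.$$
For small $\varepsilon$, this writes $\phi_\sigma(x)\phi_\sigma(y)+\varepsilon F_0$ as a finite sum of products of nonnegative integrable functions in either system. Normalizing gives the required density. ∎

### A.4 Proofs for Section 4

*Proof of Corollary 4.1.* Apply Theorem 3.4 to (2.1). For part 1, take the noise covariances $D_2^{-2}$ and $D_1^2$. For part 2, $A$ is unit triangular, and a triangular orthogonal matrix is diagonal, so $A=I$.

For part 3, row $i$ of $I-\tilde B$ is a multiple of row $\tau(i)$ of $I-B$, for a permutation $\tau$. Its $i$-th entry is nonzero, so either $\tau(i)=i$ or $i$ is a parent of $\tau(i)$. Acyclicity forces $\tau$ to be the identity, and the unit diagonals fix the scaling. ∎

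*Proof of Proposition 4.2.* The set $\mathcal P_K$ is weakly closed. Indeed, along a subsequence of a convergent sequence the weights converge, the components with positive limiting weight are tight, and limits of product measures are product measures.

Almost surely the empirical law of $X$ converges weakly. Then $\Delta_n(B)\to0$, and so $\Delta_n(\hat B_n)\to0$. For any limit point $B'$ of $\hat B_n$, the law of $(I-B')X$ therefore lies in $\mathcal P_K$. It has a density, so $B'=B$ by Corollary 4.1. ∎

*Proof of Corollary 4.3.* We first extend the analytic continuation argument of [6]. Both latent vectors have full support and both maps are proper, so the maps have the same image. Thus $h=\tilde\Psi^{-1}\circ\Psi$ is a CDPA bijection carrying the law of $Z$ to that of $\tilde Z$.

Cut $\mathbb R^d$ by finitely many hyperplanes into cells on which $h$ equals an invertible affine map $h_k$. The identity $p=|\det h_k|\,\tilde p\circ h_k$ between densities holds on an open set, and hence everywhere.

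Let two cells share a facet in $\{a^\top z=b\}$. Then $g=h_1^{-1}\circ h_2$ preserves the law of $Z$ and has the form $g(z)=z+(a^\top z-b)v$. It multiplies $a^\top Z-b$ by $1+a^\top v$, so $|1+a^\top v|=1$. If $1+a^\top v=-1$, then $g$ exchanges the two sides of the facet, which contradicts injectivity of $h$.

Hence $a^\top v=0$, and $g^n(Z)=Z+n(a^\top Z-b)v$ has the law of $Z$ for all $n$. This forces $v=0$. So $h$ is affine, and Theorem 3.4 gives part 1.

For part 2, the solution maps $\Psi,\tilde\Psi$ of the two models are CDPA bijections. Coordinate $j$ of $\Psi^{-1}$ depends on $x_j$ and otherwise only on the parents of $j$, and likewise for $\tilde\Psi^{-1}$. As in Corollary 4.1, the permutation in part 1 must be the identity. Therefore $\tilde f_j(x,s_jz+b_j)=f_j(x,z)$ for constants $s_j\neq0$ and $b_j$, and $\tilde Z$ has the law of $(s_jZ_j+b_j)_j$. Both claims follow. ∎

## B The functional equation

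### B.1 Classical results used

**(R1) Weil's theorem [23].** Let an irreducible complex variety carry an associative rational multiplication such that $(x,y)\mapsto(x,xy)$ and $(x,y)\mapsto(xy,y)$ are birational. Then it is birational to a connected algebraic group, compatibly with multiplication.

**(R2) Commutative algebraic groups [24].** A connected commutative complex algebraic group $G$ has a functorial quotient $\mathrm{pr}:G\to Y$ onto an abelian variety. Its kernel is $L\cong(\mathbb C^\times)^a\times\mathbb C^b$, and it is a Zariski locally trivial fibration.

**(R3) Theta functions [25].** Every line bundle on an abelian variety $Y=V/\Lambda$ has a canonical factor
$$a_\lambda(w)=\chi(\lambda)\,e^{\pi\eta(w,\lambda)+\pi\eta(\lambda,\lambda)/2},$$
with $\eta$ Hermitian and $|\chi|=1$. These factors respect tensor products and pullback by homomorphisms. The sections are the entire functions fixed by the action $T_\lambda h=a_\lambda^{-1}h(\cdot+\lambda)$ of $\Lambda$.

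If a nonzero section exists, then $\eta\ge0$. In that case $\Lambda$ has a finite-index sublattice $\Lambda_0\oplus\Lambda_1$, with $\Lambda_0$ a full lattice in $V_0=\ker\eta$ and $\Lambda_1$ a full lattice in a complex complement $V_1$. If $\eta>0$, the sections are theta series (3.1), with a form $Q$ that does not depend on $\chi$.

**(R4) Picard–Vessiot theory [26, Ch. 1 and App. D].** Consider a field with one or several commuting derivations and constant field $\mathbb C$. An extension is Picard–Vessiot if it is generated by a fundamental matrix of a linear differential system and has no new constants. Its Galois group $\Gamma$ is a linear algebraic group. Closed subgroups of $\Gamma$ correspond bijectively to intermediate differential fields, by taking fixed fields. For every algebraic homomorphism $\chi:\Gamma\to(\mathbb C,+)$, the extension contains an element $I$ with $\sigma I=I+\chi(\sigma)$ for all $\sigma\in\Gamma$.

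### B.2 Quasi-abelian functions

In this subsection, algebraic groups are connected and commutative. Let $\mathcal M$ be the field of meromorphic functions on $\mathbb C$. Let $\mathcal A\subset\mathcal M$ consist of the functions $R\circ\gamma$, where $\gamma:\mathbb C\to G$ is a holomorphic homomorphism with Zariski dense image in an algebraic group and $R\in\mathbb C(G)$.

Finitely many such functions come from a single group, namely the closure of the image in the product of their groups. So $\mathcal A$ is a field. It is stable under differentiation and invertible affine substitutions. The group law shows that, for $a\in\mathcal A$, the function $a(x+y)$ lies in the compositum $\mathcal A(x)\mathcal A(y)$.

The next lemma is a form of Weierstrass's theorem on addition laws.

**Lemma B.1.** If all translates of $a\in\mathcal M$ lie in one finitely generated subfield of $\mathcal M$ over $\mathbb C$, then $a\in\mathcal A$. This holds in particular if $a(x+y)\in\mathcal M(x)\mathcal M(y)$.

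*Proof.* The field $K$ generated by all $a(\pm z+s)$ lies in a finitely generated field, so it is finitely generated. Fix $k\in K$. By countability, there are linearly independent $v_1,\dots,v_n\in K$ such that, for uncountably many $s$, the translate $k(\cdot+s)$ is a quotient of two elements of their span.

For each $x$ that is not a pole of any $v_i$, view $(v_i(x),\,k(x+y)v_i(x))_{i\le n}$ as a vector in $K^{2n}$, with variable $y$. Every $2n\times2n$ minor of these vectors vanishes at uncountably many $y$, and hence identically. So there are $p_i,q_i\in K$, not all zero, with
$$\sum_ip_i(y)v_i(x)=k(x+y)\sum_iq_i(y)v_i(x).$$
By independence of the $v_i$, the last sum is nonzero. Thus $k(x+y)\in K(x)K(y)$.

This defines a commutative, associative rational multiplication on a variety with function field $K$. The maps in (R1) are birational because $K$ is stable under $z\mapsto-z$. Hence $K=\mathbb C(G)$ for an algebraic group $G$.

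The inclusion $K\subset\mathcal M$ defines a holomorphic map $\gamma$ into $G$ outside a discrete set. It has dense image and satisfies $\gamma(x+y)=\gamma(x)+\gamma(y)$ generically. The formula $\gamma(z)=\gamma(z+s)-\gamma(s)$ extends it to a homomorphism on $\mathbb C$.

For the last assertion, write $a(x+y)$ as a quotient as in the display, with coefficients in $\mathcal M$. Given $s$, multiply all $p_i,q_i$ by a power of $y-s$ so that the vector $(q_i(s))$ is finite and nonzero. The $p_i(s)$ are then finite too, so $a(\cdot+s)\in\mathbb C(v_1,\dots,v_n)$. ∎

**Lemma B.2.** Let $I\in\mathcal M$. If $I'\in\mathcal A$ and $I(\cdot+s)-I\in\mathcal A$ for all $s$, then $I\in\mathcal A$.

*Proof.* Choose a nonconstant $\gamma:\mathbb C\to G$ with dense image such that $I'\in K:=\mathbb C(G)\circ\gamma$. Let $\mathcal I$ be the space of meromorphic functions on $\operatorname{Lie}G$ whose first partial derivatives come from rational functions on $G$.

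Translation by an element of $\ker\exp$ changes such a function by a constant. This gives a linear map from $\mathcal I$ to the finite-dimensional space $\operatorname{Hom}(\ker\exp,\mathbb C)$. A function in its kernel is a meromorphic function on $G$ with rational differential. On a smooth projective compactification, its Laurent expansion at a generic point of each boundary divisor has finite principal part. It is therefore meromorphic on the compactification, and hence rational. So $\mathcal I/\mathbb C(G)$ is finite-dimensional.

Now let $J=I(\cdot+s)-I$, so that $J'\in K$. Write $J=R\circ\hat\gamma$ on a group $\hat G$ with a surjection $p:\hat G\to G$ satisfying $p\circ\hat\gamma=\gamma$. For $n\in\ker p$, the function $R(\cdot+n)-R$ has zero derivative along the dense subgroup $\hat\gamma(\mathbb C)$, so it is constant. Hence the derivative of $R$ along any invariant vector field descends to $G$.

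Choose a linear section $\iota:\operatorname{Lie}G\to\operatorname{Lie}\hat G$ of $dp$ with $\iota\gamma'(0)=\hat\gamma'(0)$. Then $R\circ\exp\circ\,\iota$ belongs to $\mathcal I$ and restricts to $J$ on the line $\mathbb C\gamma'(0)$.

So the functions $J$, as $s$ varies, span a finite-dimensional space modulo $K$. All translates of $I$ therefore lie in one finitely generated field, and Lemma B.1 applies. ∎

Let $\mathcal L$ be a line bundle on the quotient $Y$ of $G$. Through the canonical factor, a nonzero rational section of $\mathrm{pr}^*\mathcal L$ is represented by a meromorphic function on $\operatorname{Lie}G$. We call this a *theta function on $G$*, and give it the divisor of the section. Theta functions include the nonzero rational functions. They are closed under products, quotients and pullback by surjective homomorphisms.

**Lemma B.3.** Every divisor on $G$ is the divisor of a theta function. A theta function with effective divisor is a theta series on $\operatorname{Lie}G$.

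*Proof.* By (R2), the generic fibre of $\mathrm{pr}$ has a factorial coordinate ring, and all fibres are irreducible. So every divisor is linearly equivalent to a pullback from $Y$. This proves the first claim.

Let $\Theta$ represent a regular section. The group $L$ acts algebraically on regular sections, so the translates of $\Theta$ by $\operatorname{Lie}L$ span a finite-dimensional space $S$. Split $\operatorname{Lie}G=V\oplus\operatorname{Lie}L$. Then $\Theta(w+l)=\sum_ip_i(l)h_i(w)$, with exponential polynomials $p_i$ and $h_i\in S|_V$.

For each $\lambda\in\Lambda$ there is $l\in\operatorname{Lie}L$ with $\lambda+l\in\ker\exp$. Hence $S|_V$ is stable under the operators $T_\lambda$. It suffices to show that its elements are theta series with a common form $Q$.

Restrict to a joint generalized eigenspace of the $T_\lambda$. Multiplying by the exponential of a linear form makes the eigenvalues unimodular, and they can then be absorbed into $\chi$. Neither operation changes $\eta$. The $T_\lambda$ are now unipotent, so $T_\lambda h$ is polynomial in $\lambda$. There is a nonzero fixed vector, so $\eta\ge0$.

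For $\lambda\in\Lambda_0$, the operator $T_\lambda$ is a translation times a unimodular constant. Thus $h$ has polynomial growth along $V_0$, and is a polynomial of bounded degree in that variable. Passing to its coefficients, which are functions on $V_1$, we may assume $\eta>0$.

For $v\in V$ and a linear form $l$, the operator $X=\partial_v+l(w)$ satisfies
$$T_\lambda XT_\lambda^{-1}=X+c_X(\lambda),\qquad c_X(\lambda)=\pi\eta(v,\lambda)+l(\lambda).$$
Since $\eta>0$, the $c_X$ exhaust $\operatorname{Hom}(\Lambda,\mathbb C)$. If $\vartheta$ is fixed by all $T_\lambda$, then $T_\lambda X_1\cdots X_n\vartheta$ is a polynomial in $\lambda$ with top-degree part $c_{X_1}(\lambda)\cdots c_{X_n}(\lambda)\vartheta$.

The top-degree coefficients of $\lambda\mapsto T_\lambda h$ are fixed by all $T_\lambda$. Subtracting and inducting on the degree therefore writes $h$ as a sum of functions $X_1\cdots X_n\vartheta$. By (R3), these are theta series with a form $Q$ that does not depend on the eigenspace. ∎

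### B.3 Proof of Theorem 3.5

Let $E_1,\dots,E_4$ be the spans of the four families. For $K\subset\mathcal M$, write $K[i]=\{k\circ\ell_i:k\in K\}$. By the addition law, the field $\mathcal B=\mathcal A[i]\mathcal A[j]$ is the same for all $i\ne j$. By Lemma B.1, for distinct $i,j,k$,
$$a\circ\ell_k\in\mathcal M[i]\mathcal M[j]\ \Longrightarrow\ a\in\mathcal A.\tag{B.1}$$
The hypotheses are symmetric under swapping within each pair and swapping the two pairs, so each step below applies to every index.

**Step 1:** *Linear differential equations over $\mathcal A$.* Let $\mathcal D$ be either $d^{r'}/dz^{r'}$ or a translation $\tau_s$. The Wronskian of the $\alpha_k$ is nonzero, so there are unique $c_m\in\mathcal M$ with
$$\mathcal D\alpha=\sum_{m<r'}c_m\alpha^{(m)}\qquad\text{for all }\alpha\in E_3.\tag{B.2}$$
In the coordinates $(u,v)=(\ell_3,\ell_4)$, this gives
$$\mathcal D_u\partial_v^nF=\sum_{m<r'}c_m(u)\,\partial_u^m\partial_v^nF,\qquad0\le n<r'.$$
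The determinant of this system is the product of the Wronskians of $(\alpha_k)$ and $(\beta_k)$, which is nonzero. All derivatives and translates of $F$ lie in $\mathcal M[1]\mathcal M[2]$. Cramer's rule and (B.1) give $c_m\in\mathcal A$.

Thus each $E_i$ is the full solution space of a linear differential equation over $\mathcal A$. The differential field $K_i$ that it generates over $\mathcal A$ is a Picard–Vessiot extension, with group $\Gamma_i\subset GL(E_i)$.

By (B.2), translations preserve $K_i$. They commute with $\Gamma_i$, because $\sigma\tau_s$ and $\tau_s\sigma$ agree on $\mathcal A$ and on $E_i$.

**Step 2:** *The groups $\Gamma_i$ are commutative.* The compositum of the four fields $K_i[i]$ is a Picard–Vessiot extension of $\mathcal B$, with two derivations. Its group $\Gamma$ is a closed subgroup of $\prod_i\Gamma_i$.

Let $\Gamma^{ij}$ be the subgroup acting trivially on $E_i$ and $E_j$. Its fixed field is $K_i[i]K_j[j]$. For $k\notin\{i,j\}$, (B.1) shows that its image in $\Gamma_k$ has fixed field $\mathcal A$. This image is closed, so $\Gamma^{ij}$ maps onto $\Gamma_k$. In particular, $\Gamma$ maps onto every product $\Gamma_i\times\Gamma_j$ with $i\neq j$.

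An element $\sigma\in\Gamma$ that is trivial on $E_1,E_2,E_3$ fixes $F$. Then $\sum_k\alpha_k(u)(\sigma\beta_k-\beta_k)(v)=0$, so $\sigma$ is trivial on $E_4$ as well.

The commutator of an element of $\Gamma^{12}$ and an element of $\Gamma^{13}$ is trivial on $E_1,E_2,E_3$, and hence on $E_4$. Both subgroups map onto $\Gamma_4$. So $\Gamma_4$ is commutative.

**Step 3:** *The groups $\Gamma_i$ are diagonalizable.* Let $\chi:\Gamma_i\to(\mathbb C,+)$ be an algebraic homomorphism, and take $I\in K_i$ as in (R4). Then $I'$ is fixed by $\Gamma_i$. By Step 1, so is $\tau_sI-I$ for every $s$. Lemma B.2 gives $I\in\mathcal A$, so $\chi=0$.

A commutative complex linear algebraic group is the product of a diagonalizable group and a vector group. Hence every $\Gamma_i$ is diagonalizable, and so is $\Gamma$.

The finite-dimensional space $(E_1[1]\otimes E_2[2])\cap(E_3[3]\otimes E_4[4])$ is $\Gamma$-stable and contains $F$. Decompose $F$ into eigenvectors of $\Gamma$ in this space. Each of them satisfies an equation of the form (3.2), and their slice spaces together span the $E_i$.

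Since $\Gamma$ maps onto $\Gamma_1\times\Gamma_2$ and onto $\Gamma_3\times\Gamma_4$, the $i$-th slice space of an eigenvector lies in a single eigenspace of $\Gamma_i$. Replacing $F$ by one such eigenvector, we may assume that *the quotient of any two nonzero elements of $E_i$ lies in $\mathcal A$*, for each $i$.

**Step 4:** *Divisors.* Choose arbitrary nonzero $e_i\in E_i$. It remains to show that $e_1$ is a theta series. Changing bases so that $f_1=e_1$, put
$$\rho=\frac{F}{e_1(\ell_1)e_2(\ell_2)}=\sum_ha_h(\ell_1)b_h(\ell_2),\qquad\rho'=\frac{F}{e_3(\ell_3)e_4(\ell_4)},\qquad\Phi=\frac{\rho'}{\rho}.$$
Here $a_h,b_h\in\mathcal A$, $a_1=1$, and the $b_h$ are linearly independent. Likewise, $\rho'$ is a sum of products of elements of $\mathcal A[3]$ and $\mathcal A[4]$.

All these finitely many functions come from rational functions on one connected commutative algebraic group $G$, through a homomorphism $\delta:\mathbb C^2\to G$ with dense image. Let $N_i$ be the Zariski closure of $\delta(\ker\ell_i)$, and let $p_i:G\to G_i=G/N_i$ be the quotient map. The functions of $\ell_i$ just listed descend to $G_i$. For $i\ne j$ we have $N_i+N_j=G$. Hence $G\to G_i\times G_j$ is surjective, and no prime divisor is invariant under both $N_i$ and $N_j$.

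Let $\xi_i$ be the invariant vector field given by a vector spanning $\ker\ell_i$. On $\mathbb C^2$,
$$\Phi=\frac{e_1(\ell_1)\,e_2(\ell_2)}{e_3(\ell_3)\,e_4(\ell_4)}.$$
By density, $\xi_1\xi_2\xi_3\xi_4\log\Phi=0$ on $G$.

If all four fields were generically transverse to some component of $\operatorname{div}\Phi$, this derivative would have a pole of order four along it. So each component is tangent to some $\xi_i$. It is then invariant under the flow of $\xi_i$, and hence under $N_i$. Therefore
$$\operatorname{div}\Phi=p_1^*D_1+p_2^*D_2-p_3^*D_3-p_4^*D_4$$
for divisors $D_i$ on $G_i$.

We claim that $D_1$ is effective. Let $P$ be a prime divisor of $G_1$, and put $P^*=p_1^*P$. The coefficient of $P$ in $D_1$ is $\operatorname{ord}_{P^*}\rho'-\operatorname{ord}_{P^*}\rho$. Functions from $G_3$ and $G_4$ have no pole along $P^*$, so $\operatorname{ord}_{P^*}\rho'\ge0$. On $G_1\times G_2$, the $b_h$ remain linearly independent over $\mathbb C(P)$, so
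$$\operatorname{ord}_{P^*}\rho=\min_h\operatorname{ord}_Pa_h\le\operatorname{ord}_Pa_1=0.$$
This proves the claim.

**Step 5:** *Identification of $e_1$.* By Lemma B.3, choose theta functions $\Theta_i$ on $G_i$ with divisors $D_i$. After pulling back to $G$, the function $\Phi\,\Theta_3\Theta_4/(\Theta_1\Theta_2)$ is a theta function with zero divisor. By Lemma B.3, it is a nowhere vanishing entire function bounded by $Ce^{C|z|^2}$. It is therefore the exponential of a polynomial of degree at most two.

Restrict this identity to $\mathbb C^2$ along $d\delta$. Each $\Theta_i$ becomes $\vartheta_i(\ell_i)$, where $\vartheta_i$ is a nonzero meromorphic function because $p_i\circ\delta$ has dense image. Taking logarithms locally and applying $\xi_2\xi_3\xi_4$ gives
$$\big(\log(e_1/\vartheta_1)\big)'''=0.$$
Hence $e_1=e^{q}\vartheta_1$ for a polynomial $q$ of degree at most two. Since $D_1$ is effective, $\vartheta_1$ is a theta series by Lemma B.3, and so is $e_1$. ∎
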